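# A Pontryagin Principle for the Parabolic Obstacle Problem with Constraints on the Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear parabolic obstacle problem by bounded controls with values in arbitrary closed sets. The state must vanish on one compact set, and its support must contain a second, disjoint one. Under a strict sign condition on the forcing near these sets, and without assuming any regularity of the free boundary, we prove a Pontryagin principle in which the cost multiplier and the adjoint state do not both vanish. The adjoint state is integrable, but may blow up at the two sets. If they avoid the lateral boundary, and the optimal control is Lipschitz and strictly negative near them, it belongs to $L^\beta$ for every $\beta<\frac{n+2}{n+1}$. An example shows that this exponent is sharp and that finite measures do not suffice as multipliers. For a class of one-sided problems, convex in the state and satisfying a Slater-type condition, the principle is necessary and sufficient.

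**Keywords:** Obstacle problem, free boundary, state constraints, Pontryagin principle

**AMS subject classification.** 49K20, 49J40, 35R35

## 1. Introduction

This paper gives first order optimality conditions for control problems in which the position of a free boundary is constrained. The state equation is the parabolic obstacle problem, written with a slack variable as in Bergounioux–Zidani [4]:

$$\partial_t y+Ay+f(y)=u+\xi\quad\text{in }Q=\Omega\times(0,T),\tag{1.1a}$$
$$y\ge0,\qquad \xi\ge0,\qquad y\,\xi=0\quad\text{in }Q,\tag{1.1b}$$
$$y=0\ \text{ on }\Sigma=\partial\Omega\times(0,T),\qquad y(0)=y_0\ \text{ in }\Omega\subset\mathbb R^n.\tag{1.1c}$$

We write $z=(x,t)$ and $\operatorname{supp}y=\overline{\{y>0\}}$. Given disjoint compact sets $E_0$ and $E_1$, we require

$$u\in U_{ad}=\{u\in L^\infty(Q)\mid u(z)\in\mathcal K(z)\text{ a.e.}\},\tag{1.2a}$$
$$y=0\ \text{ on }E_0,\qquad E_1\subset\operatorname{supp}y.\tag{1.2b}$$

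Thus the free boundary has to pass between $E_0$ and $E_1$. For instance, an absorbed substance must reach one region and stay out of another, or must have disappeared at time $T$. The problem is

$$\inf\{J(y,u)\mid (y,u)\text{ satisfies (1.1), (1.2)}\},\tag{P}$$

where
$$J(y,u)=\int_QF(z,y,u)\,dz+\int_\Omega \ell(x,y(T))\,dx.$$

Optimality conditions for variational inequalities have a long history; see Barbu [1], Mignot–Puel [16] and Bergounioux–Mignot [3]. For the sensitivity analysis of parabolic problems, see Christof [9] and Blomeyer–Christof [5]. Pontryagin principles with state constraints are due to Yong [24] and Bonnans–Casas [6] in the elliptic case, and to [4] in the parabolic case. The closest later work is that of Neitzel–Wachsmuth [17] on elliptic problems with an upper state bound. It relies on the multipliers of the obstacle and of the state constraint having separate supports. Control of the free boundary itself has been studied through approximating problems [1, 19], as a controllability question [2], and for interfaces given as graphs [13].

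We know of no nondegenerate principle that covers (1.2b). The constraint on $E_0$ is active only where the obstacle is, so the usual Slater condition fails. It formally fits [4, Theorem 4.2]. However, that optimality system is solved at every feasible point by two opposite Dirac masses on $E_0$, one for the obstacle and one for the state constraint, with zero cost multiplier and zero adjoint state. The constraint on $E_1$ is not even closed in $C(\overline Q)$. Section 5.2 shows that the difficulty is real: there, every system with finite measures as multipliers has zero cost multiplier and zero adjoint state.

Our main result, Theorem 4.1, uses a larger class of adjoint states. They are integrable and may have the singularity of a Poisson kernel. Positive singularities lie on $E_0$ and negative ones on $E_1$. Nontriviality is asserted for the cost multiplier and the adjoint state themselves. Apart from the standing assumptions, the only hypothesis is the sign condition (N) of Section 4. When the active constraints avoid the lateral boundary, Theorem 4.2 gives a version that applies to uniform tracking of an interface. Theorem 4.3 bounds the singularities when, in addition, the control is strictly negative near the constraints.

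As in [4], we use diffuse perturbations [14, 18]. We replace Ekeland's principle by an exact increment inequality, obtained from a nonlinear adjoint equation, and by Brouwer's theorem. (A topological selection of multipliers appears in finite dimensions in Harder [12].) The decisive point is to normalize the adjoint state in $L^1$ while leaving its sources uncontrolled. Testing the adjoint equation with the state then shows that the mass cannot all escape into the constraint sets. The duality between obstacle problems and integrable subsolutions is familiar from quadrature domains [20].

## 2. Assumptions

Throughout, $\Omega\subset\mathbb R^n$ ($n\ge1$) is a bounded $C^2$ domain, $p>n+2$ is fixed, and the following assumptions hold.

**(A1)** $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)$, with $a_{ij}=a_{ji}\in C^2(\overline\Omega)$ and $(a_{ij})\ge m_0I$, $m_0>0$.

**(A2)** $f\in C^1(\mathbb R)$, $0\le f'\le\lambda$ and $f(0)=0$.

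REMARK 2.1. The condition $f(0)=0$ is achieved by shifting the control. After this shift, $u<0$ means that absorption exceeds supply.

**(A3)** $y_0\in W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$ and $y_0\ge0$.

**(A4)** $\mathcal K$ is a measurable set-valued map with nonempty closed values in $\mathbb R$.

**(A5)** $F$ and $\ell$ are $C^1$ in $y$. The functions $F,F_y,\ell,\ell_y$ are Carathéodory functions, bounded when $(y,u)$ stays bounded.

**(A6)** $E_0$ and $E_1$ are disjoint, possibly empty, compact subsets of $\overline\Omega\times(0,T]$.

We set $L=\partial_t+A$, $L^*=-\partial_t+A$, $Q_T=\Omega\times(0,T]$ and $v^\pm=\max(\pm v,0)$. Integrals without a domain are over $Q$, and $\|\cdot\|_\beta$ is the $L^\beta$ norm. Let $W=W^{2,1,p}(Q)$, and let $W_0$ be the subspace of functions vanishing on $\Sigma$ and at $t=0$. If $\phi\in W$, then $\phi$ and $\nabla\phi$ are continuous on $\overline Q$, and $L\phi=0$ a.e. on $\{\phi=0\}$.

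Distances are parabolic: $d(z,z')=\max(|x-x'|,|t-t'|^{1/2})$. For a compact set $K$, put $N(K,r)=\{z\in\overline Q\mid d(z,K)<r\}$. A property holds *near* $K$ if it holds on some $N(K,r)$. It holds *away from* $K$ if it holds on $Q\setminus N(K,r)$ for each $r>0$.

For $r\le1$, let $\zeta_{K,r}$ be a smooth function with values in $[0,1]$, equal to $1$ on $N(K,r)$ and supported in $N(K,2r)$, such that
$$r|\nabla\zeta_{K,r}|+r^2\big(|D^2\zeta_{K,r}|+|\partial_t\zeta_{K,r}|\big)\le C.$$
We call $\phi\in W$ *flat on* $K$ if $L\phi\in L^\infty(Q)$, $|\phi|\le Cd(\cdot,K)^2$ and $|\nabla\phi|\le Cd(\cdot,K)$. In that case, with $C$ independent of $r$,

$$|L(\zeta_{K,r}\phi)-\zeta_{K,r}L\phi|\le C\chi_{N(K,2r)\setminus N(K,r)}.\tag{2.1}$$

## 3. Properties of Solutions to the Variational Inequality

For $u\in L^\infty(Q)$, problem (1.1) has a unique solution $(y_u,\xi_u)\in W\times L^p(Q)$; see [4, Theorem 4.1] and [11, Chapter 1]. Since $Ly_u=0$ a.e. on $\{y_u=0\}$,

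$$\xi_u=-u\,\chi_{\{y_u=0\}}.\tag{3.1}$$

Hence $u\le0$ a.e. on $\{y_u=0\}$, and replacing $u$ there by other nonpositive values does not change $y_u$. We write $J(u)=J(y_u,u)$.

LEMMA 3.1. *(i) If $u\le v$, then $y_u\le y_v$. Moreover, for all $u,v\in L^\infty(Q)$,*
$$\|y_u-y_v\|_\infty+\|\nabla(y_u-y_v)\|_2\le C\|u-v\|_p,$$
*and $u\mapsto(y_u,\xi_u)\in W\times L^p(Q)$ is continuous for the $L^p$ norm.*

*(ii) Let $0\le y\in W$ satisfy (1.1c), with $Ly\in L^\infty(Q)$. If $Ly+f(y)\ge u$ in $Q$, then $y\ge y_u$. If $Ly+f(y)\le u$ on $\{y>0\}$, then $y\le y_u$.*

*Proof.* The function $w=y_u-y_v$ solves $Lw+aw=u-v+\xi_u-\xi_v$, where $0\le a\le\lambda$ and $(\xi_u-\xi_v)w\le0$. Thus $Lw^\pm\le(u-v)^\pm$ weakly. This gives monotonicity and the uniform bound. Testing with $w$ gives the gradient bound.

Testing with approximations of $\operatorname{sign}w$ gives $\int_{\{w\ne0\}}|\xi_u-\xi_v|\le\int_{\{w\neq0\}}|u-v|$. On $\{w=0\}$ we have $\xi_u-\xi_v=v-u$ a.e. So $u\mapsto\xi_u$ is continuous in $L^1$. As $0\le\xi_u\le|u|$, it is continuous in $L^p$. Linear theory gives the continuity of $y_u$ in $W$.

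For (ii), note that $y=y_v$ with $v=Ly+f(y)$, and apply (i). For the second assertion, first redefine $v$ as $\min(u,0)$ on $\{y=0\}$. ∎

The next estimates are classical for the heat operator [7, 8]. We include a proof in our setting.

LEMMA 3.2. *Let $y=y_u$ vanish on a compact set $K\subset Q_T$. Then $y$ is flat on $K$. If $u$ is Lipschitz near $K$, then $D^2y$ and $\partial_ty$ are bounded near $K$.*

*Proof.* Extend $u$ evenly across $t=T$ and solve (1.1) up to time $2T$. Let $z_0=(x_0,t_0)$ be a zero of $y$ close to $K$. Put $Q_r=\{d(\cdot,z_0)<r\}$ and $M(r)=\sup_{Q_r}y$.

Let $h\ge0$ solve $Lh=0$ in $Q_r$, with $h=y$ on the parabolic boundary. Then $|h-y|\le Cr^2$, so $h(z_0)\le Cr^2$. For $\theta\le\frac12$, Harnack's inequality gives
$$h\le C_\theta r^2\quad\text{on }B_{\theta r}(x_0)\times(t_0-\theta^2r^2,\,t_0-\theta^2r^2/2).$$
By the interior Schauder estimate, $h$ differs on $Q_{\theta r}$ from a polynomial of parabolic degree two by at most $C\theta^{5/2}M(r)$. Norms on these polynomials are equivalent, so
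$$M(\theta r)\le C\theta^{5/2}M(r)+C'_\theta r^2 .$$
Fix $\theta$ with $C\theta^{1/2}\le\frac12$ and iterate. This gives $M(r)\le Cr^2$, uniformly in $z_0$. The scaled $W^{2,1,p}$ estimate then gives $|\nabla y|\le Cr$ on $Q_r$.

For the last assertion, let $y(z)>0$ and $r=d(z,\{y=0\})$. In the cylinder of radius $r$ about $z$ we have $Ly=u-f(y)$ and $y\le Cr^2$. The scaled Schauder estimate bounds $D^2y(z)$ and $\partial_ty(z)$. On $\{y=0\}$ these derivatives vanish a.e. ∎

The following strict monotonicity property is needed only for Theorem 4.2. Related properties are used in [10].

LEMMA 3.3. *Let $z_0\in Q_T\cap\operatorname{supp}y_u$, and let $u\le-c<0$ near $z_0$. Then $y_{u+s}(z_0)>0$ for every constant $s>0$.*

*Proof.* Suppose $y_{u+s}(z_0)=0$. Then $y_{u+s}$ and $y=y_u$ are flat on $\{z_0\}$. Take $r_0$ so small that $N(z_0,2r_0)$ is relatively compact in $Q_T$ and $u+\lambda y\le0$ there. Put $\phi_m=\sum_{j=0}^m\zeta_{\{z_0\},2^{-j}r_0}$. The annuli in (2.1) are disjoint, so $|L(\phi_my)-\phi_mLy|\le C_0$ for all $m$.

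Let $\kappa=s/C_0$ and $y'=(1+\kappa\phi_m)y$. On $\{y>0\}$,
$$Ly'+f(y')\le u+s+\kappa\phi_m(u+\lambda y)\le u+s .$$
By Lemma 3.1, $(1+\kappa\phi_m)y\le y_{u+s}\le Cd(\cdot,z_0)^2$ for every $m$. Hence $y=o(d(\cdot,z_0)^2)$.

This contradicts Caffarelli's nondegeneracy estimate [7], whose proof we recall. Let $y(x',t')>0$ with $(x',t')$ close to $z_0$. Put $b=c'(|x-x'|^2+t'-t)$, with $c'>0$ so small that $Lb\ge-c$. In a small cylinder $B_r(x')\times(t'-r^2,t')$ we have $L(y-b)\le0$ on $\{y>b\}$. By the maximum principle, $y>b\ge c'r^2$ somewhere on its parabolic boundary. Taking $(x',t')\in N(z_0,r)$ gives $\sup_{N(z_0,2r)}y\ge c'r^2$. ∎

## 4. Optimal Control of the Free Boundary

### 4.1. Pontryagin principle

A control $u\in U_{ad}$ is *feasible* if $y_u$ satisfies (1.2b). It is *strictly feasible* if $y_u=0$ near $E_0$ and $y_u>0$ on $E_1$. Let $\bar u$ be feasible, with solution $(\bar y,\bar\xi)$. Put
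$$Z_0=E_0,\qquad Z_1=E_1\cap\{\bar y=0\},\qquad Z=Z_0\cup Z_1,$$
and $N_i(r)=N(Z_i,r)$, $N(r)=N(Z,r)$. Our sign condition is:

**(N)** There are $c>0$ and $\tilde u\in U_{ad}$ such that $\tilde u\le-c$ near $Z_0$ and $\bar u\le-c$ near $Z_1$.

The control $\tilde u$ need not be feasible. By (3.1), feasibility already forces $u\le0$ a.e. on $E_0$. The condition near $Z_1$ is the usual nondegeneracy assumption of free boundary theory.

Set $\bar L=L+f'(\bar y)$, $g=F_y(\cdot,\bar y,\bar u)$, $g_T=\ell_y(\cdot,\bar y(T))$ and
$$\langle G,\phi\rangle=\int g\phi+\int_\Omega g_T\phi(T).$$

DEFINITION 4.1. *An adjoint pair at $\bar u$ is a pair $(\nu,q)\in[0,\infty)\times L^1(Q)$ with the following properties.*

*(a) $q^+\in L^\infty$ away from $Z_0$, $q^-\in L^\infty$ away from $Z_1$, and $\nabla q\in L^2$ away from $Z$.*

*(b) There is a real Radon measure $\mu$ on $\overline Q\setminus Z$, carried by $\{\bar y=0\}$ and possibly of infinite total variation, such that*
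$$\int q\,\bar L\phi=\nu\langle G,\phi\rangle+\int_{\overline Q\setminus Z}\phi\,d\mu\quad\text{for all }\phi\in W_0\text{ vanishing near }Z.\tag{4.1}$$

*(c) For all $0\le\phi\in W_0$ vanishing near $Z_0$ (upper signs), respectively near $Z_1$ (lower signs),*
$$\int q^\pm\bar L\phi\le\pm\nu\int_{\{\pm q>0\}}g\phi+\nu\int_\Omega g_T^\pm\phi(T).\tag{4.2}$$

*(d) $q\,\bar\xi=0$ a.e. in $Q$, and $q=0$ a.e. on $Z$.*

REMARK 4.1. By (b), $L^*q+f'(\bar y)q=\nu g$ in $\{\bar y>0\}$. Condition (d) contains the pointwise complementarity relation of [4]. Condition (c) is a weak form of the C-stationarity inequality $\mu q\le0$. It also says that, apart from the cost, only $Z_0$ can generate $q^+$ and only $Z_1$ can generate $q^-$.

Define the Hamiltonian
$$H(z,y,v,q,\nu)=\nu F(z,y,v)+qv.$$
Let $\mathcal K_*(z)=\mathcal K(z)$ for $z\notin Z$, and $\mathcal K_*(z)=\mathcal K(z)\cap(-\infty,0]$ for $z\in Z$.

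THEOREM 4.1 (Pontryagin principle for (P)). *Let $\bar u$ solve (P) and satisfy (N). Then there is an adjoint pair $(\nu,q)\ne(0,0)$ such that*
$$H(z,\bar y(z),\bar u(z),q(z),\nu)=\min_{v\in\mathcal K_*(z)}H(z,\bar y(z),v,q(z),\nu)\quad\text{a.e. in }Q.\tag{4.3}$$

THEOREM 4.2 (Extremal free boundaries). *Let $\bar u$ be feasible and satisfy (N), with $Z\cap\operatorname{supp}\bar y\subset Q_T$. If no control is strictly feasible, then there is an adjoint pair with $\nu=0$ and $q\neq0$ that satisfies (4.3).*

THEOREM 4.3 (Size of the singularities). *Let $\bar u$ be feasible, $Z\subset Q_T$, and $\bar u\le-c<0$ near $Z$. There is $\gamma\in(0,1]$ such that every adjoint pair satisfies, for some $C$,*
$$\int_{N(r)}|q|\le Cr^\gamma\ \text{ for small }r,\qquad |q|\le C\,d(\cdot,Z)^{\gamma-n-2}\ \text{ near }Z,\tag{4.4}$$
*and $q\in L^\beta(Q)$ for $1\le\beta<\frac{n+2}{n+2-\gamma}$. If $\bar u$ is also Lipschitz near $Z$, one can take $\gamma=1$.*

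For $\gamma=1$ these are the estimates satisfied by the Poisson kernel of a half-space. They hold whether the free boundary meets $Z$ at regular or at singular points.

### 4.2. Estimates for adjoint equations

Let $b,\sigma\in L^\infty(Q)$ with $b\geq0$. Let $q\in L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$ solve
$$L^*q+bq=\sigma,\qquad q(T)\in L^\infty(\Omega).\tag{4.5}$$
Let $\eta\in C^2(\mathbb R)$ be convex with $\eta(0)=\eta'(0)=0$, and let $0\le\phi\in W$. Testing with $\eta'(q)\phi$ gives the Kato inequality
$$\int\eta(q)L\phi+\int\big[bq\eta'(q)+m_0\eta''(q)|\nabla q|^2\big]\phi\le\int\sigma\eta'(q)\phi+\int_\Omega\eta(q(T))\phi(T).\tag{4.6}$$
No boundary condition on $\phi$ is needed.

We also use Moser's local bound [15, Chapter VI]. Let $v\ge0$ be bounded, with $\nabla v\in L^2$, and let $L^*v\le M$ weakly in $D=B_r(x)\times(t,t+r^2)$, where $M\geq 0$. Then
$$v\le C\Big(r^{-n-2}\int_Dv+Mr^2\Big)\quad\text{a.e. in }B_{r/2}(x)\times(t,t+r^2/4).\tag{4.7}$$

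Fix a bound $\Lambda$ for $|F_y(z,y,\bar u(z))|$ and $|\ell_y(x,y)|$ on $|y|\le\|\bar y\|_\infty+1$. For compact sets $K_0,K_1$, let $\mathcal Q(K_0,K_1)$ consist of all solutions of equations (4.5) for which
$$\|q\|_1\le1,\qquad|q(T)|\le\Lambda,\qquad\sigma\le\Lambda\text{ outside }K_0,\qquad\sigma\ge-\Lambda\text{ outside }K_1 .$$
No other uniform bound is imposed on $b$ or $\sigma$.

LEMMA 4.1. *Let $K=K_0\cup K_1$ and $r>0$. There is $C_r$, independent of $K_0,K_1,b,\sigma$, such that every $q\in\mathcal Q(K_0,K_1)$ satisfies*
$$q^+\le C_r\text{ outside }N(K_0,r),\qquad q^-\le C_r\text{ outside }N(K_1,r),$$
$$\int_{Q\setminus N(K,r)}\big(|\nabla q|^2+b|q|\big)\le C_r.$$
*Moreover, $\mathcal Q(K_0,K_1)$ is relatively compact in $L^1(Q\setminus N(K,r))$.*

*Proof.* Extend $A$ to a uniformly elliptic operator on $\mathbb R^n$, and extend $v=(q-\Lambda(1+T-t))^+$ by zero. The computation leading to (4.6) gives $L^*v\le0$ in $(\mathbb R^n\times(0,\infty))\setminus K_0$. Since $\|v\|_1\le1$, (4.7) bounds $q^+$. The same argument applies to $q^-$.

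The integral bound follows from (4.6) with $\phi=1-\zeta_{K,r/2}$, taking $\eta(q)=q^2$ and then approximations of $|q|$.

On every cylinder $B\times I$ compactly contained in $Q\setminus K$, the functions $q$ are now bounded in $L^2(I;H^1(B))$. Their time derivatives are bounded in $L^1(I;H^{-m}(B))$ for large $m$. By [22, Corollary 4], these two bounds imply relative compactness in $L^2(B\times I)$. A diagonal argument and dominated convergence finish the proof. ∎

### 4.3. Proof of Theorems 4.1–4.2

We prove both theorems together. For Theorem 4.2 we take $J=0$.

*Step 1: Reductions.*

On $Z$ we shall have $q=0$, so (4.3) is trivial there in Theorem 4.2. In Theorem 4.1, changing $\bar u$ on $Z$ to any bounded selection of $\mathcal K_*$ preserves the state. Optimality and measurable selection therefore give (4.3) on $Z$.

Replace $\tilde u$ by $\min(\tilde u,\bar u)$. On $E_0$, replace $\mathcal K$ by $\{-c\}$, and both $\bar u$ and $\tilde u$ by $-c$. This does not change $\bar y$. Take a feasible control of the new problem and restore the original values of $\bar u$ on $E_0$. The state is preserved and the cost changes by a fixed constant. So the hypotheses of either theorem persist. Conversely, $g$ and $\bar\xi$ have changed only on $E_0$, so an adjoint pair for the new problem is one for the original problem.

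We may thus assume, with $\Lambda$ chosen for the new problem, that
$$\tilde u\le\bar u,\qquad\tilde u=\bar u\text{ on }E_0,\qquad\bar\xi\ge c\text{ a.e. on }Z.$$

Choose $R>0$ so that:

- $N_0(4R)$ does not meet $N(E_1,4R)$, and $N(4R)$ does not meet $\{t=0\}$;
- $\tilde u\le-c$ on $N_0(4R)$ and $\bar u\le-c$ on $N_1(4R)$;
- $\lambda\bar y\le c/4$ on $N(4R)$.

Fix smooth functions $0\le\zeta_i\le1$, equal to $1$ on $N_i(2R)$ and supported in $N_i(3R)$.

*Step 2: Reference states.*

For $0<\delta<R$, let $u^\delta=\tilde u$ on $N_0(\delta)$ and $u^\delta=\bar u$ elsewhere. Then $u^\delta\to\bar u$ in $L^p$ as $\delta\to0$. Put $s=0$ for Theorem 4.1 and $s=\delta$ for Theorem 4.2.

Let $(y^\flat,\xi^\flat)$ and $(y^\sharp,\xi^\sharp)$ be the solutions for $u^\delta-s$ and $\bar u+s$. Then $y^\flat\le\bar y\le y^\sharp$. Define
$$\hat y=\zeta_0y^\flat+(1-\zeta_0)y^\sharp,\qquad\hat\xi=\begin{cases}\xi^\flat&\text{on }N_0(2R),\\ \xi^\sharp&\text{elsewhere,}\end{cases}\qquad\hat u=L\hat y+f(\hat y)-\hat\xi .$$
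We have $\hat y\ge0$, $\hat\xi\ge0$ and $\hat y\hat\xi=0$. The control $\hat u$ need not be admissible. By construction and Lemma 3.1, as $\delta\to0$,
$$(\hat y,\hat\xi,\hat u)\to(\bar y,\bar\xi,\bar u)\text{ in }W\times L^p\times L^p,\qquad|\hat u-u^\delta|=s\text{ on }N(2R).\tag{4.8}$$

If $s=0$, then $\hat y=0$ on $E_0$ and $\hat y=\bar y$ near $E_1$.

If $s>0$, then $\hat y>0$ on $E_1$ by Lemma 3.3, and $\hat y=0$ near $E_0$. Indeed, a point of $E_0\cap\operatorname{supp}y^\flat$ would lie in $Q_T$, and Lemma 3.3 would give $\bar y\ge y_{u^\delta}>0$ there.

*Step 3: Diffuse perturbations.*

Take measurable selections $\kappa_i$ of $\mathcal K$ whose values are dense in $\mathcal K(z)$ for a.e. $z$. Consider the controls equal to $\kappa_i$ on $B\cap\{|\kappa_i|\le l\}$ and to $\bar u$ elsewhere, where $i,l\in\mathbb N$ and $B\subset Q\setminus Z$ is a closed rational cube. Enumerate them as $v_1,v_2,\dots$

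Fix $k\ge1$. Choose $0<\tau<\min(R,1/k)$ such that $v_1,\dots,v_k$ equal $\bar u$ on $N(\tau)$. For $\delta<\tau$, let $v_0=\tilde u$ on $N_0(2R)\setminus N_0(\delta)$ and $v_0=\bar u$ elsewhere. For $0\le j\le k$, put
$$h_j=v_j-\bar u,\qquad\Delta_j=\int\big[F(z,\bar y,v_j)-F(z,\bar y,\bar u)\big].$$
All the $h_j$ vanish on $N_0(\delta)\cup N_1(\tau)$. The numbers $\|h_0\|_\infty$ and $|\Delta_0|$ are bounded independently of all parameters.

Let $S=\{\alpha\in[0,1]^{k+1}\mid\sum_j\alpha_j=1\}$ and $0<\rho<1/k$. Divide $(0,T)$ into $M$ equal intervals. In each, mark consecutive subintervals of relative lengths $\rho\alpha_0,\dots,\rho\alpha_k$. Let $\chi_j^\alpha(t)$ be the indicator function of the union of the $j$-th subintervals. Then
$$u_\alpha=u^\delta+\sum_{j=0}^k\chi_j^\alpha h_j\in U_{ad},$$
and $\alpha\mapsto u_\alpha$ is continuous in $L^p$. Let $(y_\alpha,\xi_\alpha)$ be the corresponding solution and $w_\alpha=y_\alpha-\hat y$. Set
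$$a_\alpha=\int_0^1f'(\hat y+\theta w_\alpha)\,d\theta,\qquad g_\alpha=\int_0^1F_y(\cdot,\hat y+\theta w_\alpha,\bar u)\,d\theta .$$
Define $g_{T,\alpha}$ likewise from $\ell_y$, and $G_\alpha$ from $(g_\alpha,g_{T,\alpha})$. Write $\mathcal Q=\mathcal Q\big(\overline{N_0(\delta/2)},\overline{N_1(\tau/2)}\big)$.

We claim that $\rho$, then $\delta$, then $M$ can be chosen so that, for all $\alpha\in S$ and $q\in\mathcal Q$,

$$\|u_\alpha-\bar u\|_p+\|y_\alpha-\bar y\|_\infty+\|\hat y-\bar y\|_\infty\le\tfrac1k,\qquad y_\alpha>0\text{ on }E_1\setminus N_1(\tau/2),\tag{4.9a}$$
$$\Big|J(u_\alpha)-J(\bar u)-\langle G_\alpha,w_\alpha\rangle-\rho\sum_j\alpha_j\Delta_j\Big|\le\frac\rho k,\tag{4.9b}$$
$$\Big|\int q(u_\alpha-\hat u)-\rho\sum_j\alpha_j\int qh_j\Big|\le\frac\rho k,\qquad\int|q|\,|u_\alpha-u^\delta|\le\frac1k .\tag{4.9c}$$

First, $\|u_\alpha-\bar u\|_p\le C_k\rho^{1/p}+\|u^\delta-\bar u\|_p$. Also, $\bar y$ is positive on the compact set $E_1\setminus N_1(\tau/2)$. Thus (4.9a) holds for small $\rho$ and $\delta$, whatever $M$ is.

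Next,
$$J(u_\alpha)-J(\bar u)-\langle G_\alpha,w_\alpha\rangle=[J(y_\alpha,u_\alpha)-J(y_\alpha,\bar u)]+[J(\hat y,\bar u)-J(\bar y,\bar u)].$$
The second bracket tends to zero with $\delta$. The first differs from $\sum_j\int\chi_j^\alpha[F(z,\bar y,v_j)-F(z,\bar y,\bar u)]$ by at most
$$C_k\rho\|y_\alpha-\bar y\|_\infty+C\,|N_0(\delta)\setminus E_0|.$$
Furthermore, (4.8) and Lemma 4.1 give
$$\sup_{q\in\mathcal Q}\int|q|\,|\hat u-u^\delta|\le s+C\|\hat u-u^\delta\|_1\to0\quad\text{as }\delta\to0.$$
Choose $\rho$, and then $\delta$, so that these errors add up to less than $\rho/(2k)$ and $\rho\max_j\|h_j\|_\infty\le1/(2k)$.

Finally, as $M\to\infty$, we have $\int(\chi^\alpha_j-\rho\alpha_j)\phi\to0$, uniformly in $\alpha$ and in $\phi$ ranging over a compact subset of $L^1(Q)$. By Lemma 4.1, the families $\{qh_j\}$ and $\{|qh_j|\}$, $q\in\mathcal Q$, are relatively compact in $L^1(Q)$. A large $M$ therefore gives (4.9b) and (4.9c).

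*Step 4: A nonlinear adjoint equation and a fixed point.*

Put $\nu_\alpha=(J(u_\alpha)-J(\bar u)+\rho/k)^+$ for Theorem 4.1, and $\nu_\alpha=0$ for Theorem 4.2. Set
$$\psi_\alpha=w_\alpha^+\chi_{N_0(\delta/2)}-w_\alpha^-\chi_{N_1(\tau/2)},\qquad D_\alpha=\nu_\alpha^2+\int\psi_\alpha w_\alpha=\nu_\alpha^2+\|\psi_\alpha\|_2^2.$$

We check that $D_\alpha>0$. By (4.9a), every zero of $y_\alpha$ in $E_1$ lies in $N_1(\tau/2)$. For Theorem 4.1 there are three cases.

- If $u_\alpha$ is feasible, then $\nu_\alpha>0$.
- If $y_\alpha(z)>0$ for some $z\in E_0$, then $w_\alpha>0$ near $z$.
- If some $z\in E_1$ is not in $\operatorname{supp}y_\alpha$, then $w_\alpha=-\bar y$ near $z$. This is negative at points arbitrarily close to $z$.

For Theorem 4.2, $u_\alpha$ is not strictly feasible. So either $y_\alpha>0=\hat y$ at points arbitrarily close to $E_0$, or $y_\alpha=0<\hat y$ at a point of $E_1$. In all cases $D_\alpha>0$, and by continuity $\min_SD_\alpha>0$.

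Let $B_0=\max_S(\|\nu_\alpha g_\alpha+\psi_\alpha\|_1+\|\nu_\alpha g_{T,\alpha}\|_1)$. Choose $\varepsilon>0$ with $2\varepsilon B_0<\min_SD_\alpha$. Let $q_\alpha$ solve

$$\begin{cases}L^*q_\alpha+a_\alpha q_\alpha=\nu_\alpha g_\alpha+\psi_\alpha+\mu_\alpha,\qquad\mu_\alpha=\varepsilon^{-1}(\hat\xi q_\alpha^--\xi_\alpha q_\alpha^+),\\ q_\alpha=0\text{ on }\Sigma,\qquad q_\alpha(T)=\nu_\alpha g_{T,\alpha}.\end{cases}\tag{4.10}$$

The nonlinearity is monotone and Lipschitz, so there is a unique bounded solution. The coefficients and data are uniformly bounded and depend continuously on $\alpha$ in $L^2$. By the energy estimate, so does $q_\alpha$.

Equation (4.10) has the form (4.5), with $b\ge a_\alpha$ and $|\mu_\alpha|\le b|q_\alpha|$. Taking $\phi=1$ and $\eta\to|\cdot|$ in (4.6) gives $\|\mu_\alpha\|_1\le B_0$. Since $\xi_\alpha y_\alpha=\hat\xi\hat y=0$,
$$\mu_\alpha y_\alpha\ge0,\qquad\mu_\alpha\hat y\le0 .\tag{4.11}$$
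In particular $\mu_\alpha w_\alpha\geq0$. We also have the identities
$$(L+a_\alpha)w_\alpha=u_\alpha-\hat u+\xi_\alpha-\hat\xi,\qquad q_\alpha(\xi_\alpha-\hat\xi)=2\varepsilon|\mu_\alpha|-|q_\alpha|(\xi_\alpha+\hat\xi).$$
Testing (4.10) with $w_\alpha$ therefore yields
$$\nu_\alpha\langle G_\alpha,w_\alpha\rangle+\int\psi_\alpha w_\alpha+\int|q_\alpha|(\xi_\alpha+\hat\xi)\le\int q_\alpha(u_\alpha-\hat u)+2\varepsilon B_0.$$
Using (4.9b) and $2\varepsilon B_0<D_\alpha$, we obtain
$$\int|q_\alpha|(\xi_\alpha+\hat\xi)<\int q_\alpha(u_\alpha-\hat u)+\nu_\alpha\rho\Big(\sum_j\alpha_j\Delta_j+\frac2k\Big).\tag{4.12}$$

The inequality is strict, so $\nu_\alpha+\|q_\alpha\|_1>0$. Relations (4.10)–(4.12) are positively homogeneous in $(\nu_\alpha,\psi_\alpha,q_\alpha,\mu_\alpha)$. Divide these four quantities by $\nu_\alpha+\|q_\alpha\|_1$, keeping their names. Then $\nu_\alpha+\|q_\alpha\|_1=1$ and $q_\alpha\in\mathcal Q$. This uses the fact that $\mathcal Q$ does not depend on $M$, on $\varepsilon$, or on the size of $\psi_\alpha$.

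Let $\Theta_j(\alpha)=\int q_\alpha h_j+\nu_\alpha\Delta_j$, a continuous function of $\alpha$. By (4.9c) and (4.12),
$$0\le\int|q_\alpha|(\xi_\alpha+\hat\xi)\le\rho\Big(\alpha\cdot\Theta(\alpha)+\frac3k\Big).$$
By Brouwer's theorem, $\alpha\mapsto\operatorname{proj}_S(\alpha-\Theta(\alpha))$ has a fixed point. At that point $\alpha\cdot\Theta(\alpha)=\min_j\Theta_j(\alpha)$. Label the corresponding objects by $k$. Since $\Theta_0\le C$, we have
$$\int q_kh_j+\nu_k\Delta_j\ge-\frac3k\quad(0\le j\le k),\qquad\int|q_k|(\xi_k+\hat\xi_k)\le\frac Ck.\tag{4.13}$$
Among the $h_j$ and $\Delta_j$, only $h_0$ and $\Delta_0$ depend on $k$.

*Step 5: Passage to the limit.*

By (4.8), (4.9a) and Lemma 3.1, $y_k$ and $\hat y_k$ tend to $\bar y$ in $W$, and $\hat\xi_k\to\bar\xi$ in $L^p$. The functions $a_k,g_k,g_{T,k}$ tend boundedly a.e. to $f'(\bar y),g,g_T$. For each $r>0$, we have $q_k\in\mathcal Q(\overline{N_0(r)},\overline{N_1(r)})$ for large $k$.

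By Lemma 4.1, along a subsequence, $\nu_k\to\nu$ and $q_k\to q$ a.e. in $Q\setminus Z$. By (4.13), we may also assume that $q_k\hat\xi_k\to0$ and $\hat\xi_k\to\bar\xi$ a.e. in $Q$. Since $\bar\xi\ge c$ on $Z$, we get $q_k\to0$ a.e. on $Z$, and we set $q=0$ there. This proves (d). Fatou's lemma gives $q\in L^1(Q)$, and Lemma 4.1 gives (a).

The $\mu_k$ are bounded in $L^1$ away from $Z$, and they vanish on $\{\bar y>1/k\}$. A subsequence converges vaguely on $\overline Q\setminus Z$ to a measure $\mu$ carried by $\{\bar y=0\}$. Passing to the limit in (4.10) gives (b).

Let $0\le\phi\in W_0$ vanish near $Z_0$. Then $\psi_k\phi\le0$ for large $k$. If $\eta$ vanishes on $(-\infty,0]$, inequality (4.6) gives
$$\int\big[\eta(q_k)L\phi+a_kq_k\eta'(q_k)\phi\big]\le\nu_k\int g_k\eta'(q_k)\phi+\int_\Omega\eta(\nu_kg_{T,k})\phi(T).$$
Let $k\to\infty$ by dominated convergence, and then let $\eta'$ increase to $\chi_{(0,\infty)}$. This is (4.2) for $q^+$. The proof for $q^-$ is symmetric.

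For $j\ge1$, (4.13) gives $\int qh_j+\nu\Delta_j\ge0$. Lebesgue's differentiation theorem and the density of the values $\kappa_i(z)$ yield (4.3) on $Q\setminus Z$.

*Step 6: Nontriviality.*

Suppose $\nu=0$ and $q=0$. By Lemma 4.1 and dominated convergence,
$$\|q_k\|_{L^{p'}(Q\setminus N(2R))}+\int_{N_0(2R)}q_k^-+\int_{N_1(2R)}q_k^+\to0,\qquad p'=\frac p{p-1}.\tag{4.14}$$

Test (4.10) with $\zeta_0y_k$, which is bounded in $W_0$. The term containing $\psi_k$ is nonnegative. So is the term containing $\mu_k$, by (4.11). With (4.14) we find
$$\int_{N_0(2R)}q_k\big(u_k+\xi_k+a_ky_k-f(y_k)\big)\ge-o(1).$$
On $N_0(2R)$ we have $u^\delta=\tilde u-h_0$. Hence (4.9c) and (4.13) give
$$\int_{N_0(2R)}q_k\big(\tilde u+a_ky_k-f(y_k)\big)\ge\int q_kh_0-o(1)\ge-o(1).$$
The factor multiplying $q_k$ on the left is uniformly bounded, and is at most $-c/2$ for large $k$. By (4.14), it follows that $\int_{N_0(2R)}q_k^+\to0$.

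Now test (4.10) with $\zeta_1\hat y_k$. The terms containing $\psi_k$ and $\mu_k$ are nonpositive, so
$$\int_{N_1(2R)}q_k\big(\bar u+s_k+a_k\hat y_k-f(\hat y_k)\big)\le o(1).$$
In the same way, $\int_{N_1(2R)}q_k^-\to0$. Altogether $\nu_k+\|q_k\|_1\to0$, which contradicts the normalization. ∎

### 4.4. Proof of Theorem 4.3

We first extend (4.1). Let $\phi\in W_0$ be flat on $Z$. By (2.1), the functions $\bar L(\zeta_{Z,r}\phi)$ are uniformly bounded, and they are supported in $N(2r)$. Since $q\in L^1$ vanishes on $Z$,
$$\int q\bar L\phi-\nu\langle G,\phi\rangle=\lim_{r\to0}\int_{\overline Q\setminus Z}(1-\zeta_{Z,r})\phi\,d\mu .\tag{4.15}$$

We work near $Z_0$; near $Z_1$, replace $q$ by $-q$. Choose $R$ and $\zeta_0$ as in Step 1 with $\tilde u=\bar u$, and with $N_0(4R)$ relatively compact in $Q_T$. On $N_0(3R)$ put
$$\hat q=\Big(q+2\operatorname*{ess\,sup}_{N_0(3R)}q^-\Big)\chi_{\{\bar y>0\}},\qquad I(r)=\int_{N_0(r)}\hat q .$$
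By (d) and (3.1), $\hat q\ge|q|$ there.

Let $\phi\in W_0$ be flat on $Z$, supported in $N_0(3R)$, and zero on $\{\bar y=0\}$. Then the right side of (4.15) vanishes. Also $L\phi=0$ a.e. on $\{\bar y=0\}$, and $\int L\phi=\int_\Omega\phi(T)$. Hence
$$\Big|\int\hat q\,L\phi\Big|\le C\|\phi\|_\infty,\tag{4.16}$$
with $C$ independent of $\phi$.

*The general case.* By Lemma 3.2, we may take $\phi=\zeta_{Z_0,r}\bar y$ for small $r$. Near $Z_0$ we have $L\bar y\le-c$ on $\{\bar y>0\}$. Thus (2.1) and (4.16) give
$$cI(r)\le C\big(I(2r)-I(r)\big)+Cr^2 .$$
As in Widman's hole-filling argument [23], this implies $I(r)\le\frac C{C+c}I(2r)+r^2$. Iteration gives $I(r)\le Cr^\gamma$ for some $\gamma\in(0,1]$. The coefficient of $I(2r)-I(r)$ comes from (2.1) alone, so $\gamma$ can be taken independent of the adjoint pair.

*The Lipschitz case.* Extend $\bar u$ and $\bar y$ beyond $T$ as in Lemma 3.2, and decrease $R$ if necessary. In the $4R$-neighborhood of $Z_0$, the functions $\bar u,\bar y,\nabla\bar y$ are then Lipschitz for $d$, and $D^2\bar y$ is bounded. For $e\in\mathbb R^{n+1}$ with $d(e,0)\le r<R$, put
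$$y^e=\zeta_0\,\bar y(\cdot+e)+(1-\zeta_0)\bar y\ge0 .$$
We have $L\bar y\ge\bar u-f(\bar y)$, and the coefficients of $A$ in nondivergence form are Lipschitz. Therefore $Ly^e+f(y^e)\ge\bar u-C_1r$, with $C_1>0$ independent of $e$ and $r$.

Let $(y_r,\xi_r)$ be the solution for $\bar u-C_1r$. By Lemma 3.1, $y_r\le y^e$ for all such $e$. For $z\in N_0(r)$, choose $e$ with $z+e\in Z_0$; then $y^e(z)=0$. Thus $y_r=0$ on $N_0(r)$, and $\xi_r\ge c$ there by (3.1).

Apply (4.16) to $\phi=\zeta_0(\bar y-y_r)$. This is allowed by Lemma 3.2 and $0\le y_r\le\bar y$. By Lemma 3.1, $\|\phi\|_\infty\le Cr$. On $\{\bar y>0\}$,
$$L\phi=\zeta_0\big(C_1r+f(y_r)-f(\bar y)-\xi_r\big)+\omega_r .$$
The commutator $\omega_r$ satisfies $\|\omega_r\|_2\le Cr$. It is supported in $N_0(3R)\setminus N_0(2R)$, where $\hat q$ is bounded. Consequently
$$cI(r)\le\int\hat q\,\zeta_0\xi_r\le Cr .$$

*Pointwise bound and integrability.* Add the two inequalities (4.2), and extend $|q|$ by the constant $\nu\|g_T\|_\infty$ for $t>T$. The extension satisfies $L^*|q|\le C$ in $(\Omega\times(0,\infty))\setminus Z$. Applying (4.7) at a scale comparable to $d(z,Z)$ gives the second estimate in (4.4). It follows that
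$$\int_{N(2r)\setminus N(r)}|q|^\beta\le Cr^{\gamma-(\beta-1)(n+2-\gamma)} .$$
This is summable over dyadic $r$ when $\beta<\frac{n+2}{n+2-\gamma}$. ∎

## 5. Examples

### 5.1. Qualified problems

The first criterion allows both constraints.

PROPOSITION 5.1. *Let $\bar u$ be feasible and let $O\subset Q$ be open. Suppose that:*

- *$\inf\mathcal K<\bar u<\sup\mathcal K$ a.e. in $O$;*
- *$\bar\xi>0$ a.e. on $\{\bar y=0\}\setminus O$;*
- *for a.e. $t$, the section of $O$ at time $t$ meets every component of $\{\bar y(\cdot,t)>0\}$.*

*Then every nonzero adjoint pair satisfying (4.3) has $\nu>0$.*

*Proof.* If $\nu=0$, then (4.3) and (d) give $q=0$ on $O\cup\{\bar y=0\}$. In $Q\cap\{\bar y>0\}$, $q$ solves a homogeneous parabolic equation with $C^1$ leading coefficients and bounded lower order coefficients. By [21], a solution that vanishes on an open set also vanishes on every component of a time section that meets this set. So $q=0$. ∎

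For one-sided problems there is a substitute for the Slater condition:

**(S)** There are $v\in U_{ad}$ and a constant $s>0$ such that $y_{v+s}=0$ on $E_0$.

THEOREM 5.1. *Let $E_1=\emptyset$ and $E_0\subset Q_T$, and let $f$ be concave on $[0,\infty)$. Let $(\nu,q)\neq(0,0)$ be an adjoint pair at a feasible $\bar u$, satisfying (4.3).*

*(i) If (S) holds, then $\nu>0$.*

*(ii) Let $F=F_1(z,y)+F_2(z,u)$, with $F_1$ and $\ell$ convex and nondecreasing in $y\ge0$. If $\nu>0$, then $\bar u$ solves (P).*

*Hence, for such costs and under (N) and (S), a feasible control is optimal if and only if (4.3) holds for some adjoint pair $(1,q)$.*

No convexity of $F_2$ or of $\mathcal K$ is required.

*Proof.* Suppose $\nu g\ge0$ and $\nu g_T\ge0$. This holds if $\nu=0$, and also in case (ii). In (4.2) for $q^-$, take $\phi\in W_0$ with $\bar L\phi=1$. This gives $q\ge0$. Comparing (4.1) with (4.2) then shows that $\mu\le0$ on $Q_T\setminus Z$.

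Let $u\in L^\infty(Q)$ satisfy $y_u=0$ on $E_0$. By Lemma 3.2, $w=y_u-\bar y\in W_0$ is flat on $Z$. It is nonnegative on $\{\bar y=0\}$. By the concavity of $f$, $\bar Lw\ge u-\bar u-\bar\xi$. Hence (4.15) and (d) give
$$\int q(u-\bar u)\le\nu\langle G,y_u-\bar y\rangle .\tag{5.1}$$

(i) If $\nu=0$, take $u=v+s$. By (4.3), $s\int q\le-\int q(v-\bar u)\le0$. So $q=0$, a contradiction.

(ii) Normalize $\nu=1$. A feasible $u$ takes its values in $\mathcal K_*$, by (3.1). Convexity, (5.1) and (4.3) yield
$$J(u)-J(\bar u)\ge\int\big[q(u-\bar u)+F_2(z,u)-F_2(z,\bar u)\big]\ge0 .$$

The last assertion follows from Theorem 4.1. ∎

COROLLARY 5.1. *Let $f=0$, $E_1=\emptyset$, $E_0\subset Q_T$ and $J=\int(y-u)$. Let $\mathcal K=[u_a,u_b]$ with constants $u_a<u_b<0$, and assume (S). Then (P) has at most one solution, and this solution takes only the values $u_a$ and $u_b$.*

*Proof.* A solution has an adjoint pair $(1,q)$ satisfying (4.3). On $\{\bar y=0\}$ we have $q=0$. In $\{\bar y>0\}$ we have $L^*q=1$, so $\{q=1\}$ is a null set. By (4.3), $\bar u=u_a$ where $q>1$ and $\bar u=u_b$ where $q<1$. By Lemma 3.1(ii), the mean of two solutions is a solution. It too takes only these values, so the two solutions coincide. ∎

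### 5.2. A problem with no measure multiplier

Let $\Omega$ be the unit ball, $D=\Omega\cap\{x_n>0\}$, $A=-\Delta$ and $f=0$. Let $\vartheta\in C^\infty(\overline\Omega)$ be positive in $\Omega$, zero on $\partial\Omega$, and equal to $1$ near the origin. Put
$$\bar y=y_0=\tfrac12(x_n^+)^2\vartheta(x),\qquad\bar u=\begin{cases}-\Delta\bar y&\text{in }D\times(0,T),\\-1&\text{elsewhere.}\end{cases}$$
Take $E_0=\{(0,T)\}$ and $E_1=\emptyset$. Then $\bar y=y_{\bar u}$, and $\bar u=-1$ near $E_0$.

Let $\mathcal G$ be the Dirichlet heat kernel of $\Omega$, and set
$$P(x,t)=\partial_{x_n'}\mathcal G(x,x',T-t)\big|_{x'=0}=\frac{x_n}{2(T-t)}\,\frac{e^{-|x|^2/(4(T-t))}}{(4\pi(T-t))^{n/2}}+O(1).$$
The function $P$ is odd in $x_n$, and nonnegative in $D$ by reflection. Fix a ball $\omega$ with $\overline\omega\subset D$. Let $\mathcal K=\mathbb R$ on $\omega\times(0,T)$ and $\mathcal K=\{\bar u\}$ elsewhere. Take
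$$J=\frac12\int_{\omega\times(0,T)}(u-\bar u-P)^2 .$$

Green's formula in $D$ shows that $(1,P^+)$ is an adjoint pair, with $\mu=-\partial_{x_n}P\,dS\,dt\le0$ on $\{x_n=0\}$. It satisfies (4.3). By Theorem 5.1(ii), $\bar u$ is optimal.

Conversely, let $\nu\ge0$ and $q\in L^1(Q)$ satisfy only (4.3), $q\bar\xi=0$, and $L^*q=0$ in $D\times(0,T)$. Condition (4.3) gives $q=\nu P$ on $\omega\times(0,T)$. Analyticity in $x$ and $q\bar\xi=0$ then give $q=\nu P^+$ in $Q$. By scaling,
$$\int_{N(r)}P^+\asymp r,\qquad P^+\notin L^{\frac{n+2}{n+1}}(Q).$$
So the exponents in the Lipschitz case of Theorem 4.3 cannot be improved.

On the other hand, a solution of the backward heat equation whose source and terminal value are finite measures belongs to $L^\beta(Q)$ for all $\beta<\frac{n+2}n$. In this example, therefore, an optimality system with finite measures as multipliers, such as that of [4], forces $\nu=0$ and $q=0$.

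### 5.3. Uniform tracking of an interface

Let $V\subset Q_T$ be compact and let $\varrho\in C(V)$. One may think of the signed distance to a desired interface. We measure the error in the position of the free boundary by
$$\mathcal E(u)=\inf\{\tau\ge0\mid y_u=0\text{ on }\{\varrho>\tau\},\ \ y_u>0\text{ on }\{\varrho<-\tau\}\}.$$

Let $\mathcal K=[u_a,u_b]$, with $u_a,u_b\in L^\infty(Q)$ and $u_b\le-c<0$ near $V$. Let $\bar u$ minimize $\mathcal E$ over $U_{ad}$, with value $\bar\tau>0$. Put $E_0=\{\varrho\ge\bar\tau\}$ and $E_1=\{\varrho\le-\bar\tau\}$. Assume that these are the closures of the corresponding strict level sets.

Then $\bar u$ is feasible for (1.2). By compactness, a strictly feasible control would have a smaller error, so there is none. Theorem 4.2 provides an adjoint pair $(0,q)$ with $q\ne0$ and
$$\bar u=u_a\ \text{ on }\{q>0\},\qquad\bar u=u_b\ \text{ on }\{q<0\}.$$
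No differentiability of $\mathcal E$ has been used.

## 6. Conclusion

Under the sign condition (N), constraints on the position of the free boundary admit a nontrivial Pontryagin principle, with no assumption on the geometry of that boundary. Section 5.2 shows that one has to leave the class of adjoint states generated by finite measures. Theorem 5.1 shows that, for the one-sided problems considered there, the larger class loses no information.

We have used the boundedness of the controls and the disjointness of $E_0$ and $E_1$. If the two sets overlap, part of the free boundary is prescribed exactly, and singularities of opposite signs may cancel. That case remains open. We also do not know the best exponent $\gamma$ in Theorem 4.3 when the optimal control is merely bounded.

## References

[1] V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, 1984.

[2] V. Barbu, D. Tiba, *Boundary controllability of the coincidence set in the obstacle problem*, SIAM J. Control Optim. 29 (1991).

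[3] M. Bergounioux, F. Mignot, *Optimal control of obstacle problems: existence of Lagrange multipliers*, ESAIM Control Optim. Calc. Var. 5 (2000), 45–70.

[4] M. Bergounioux, H. Zidani, *Pontryagin maximum principle for optimal control of variational inequalities*, SIAM J. Control Optim. 37 (1999), 1273–1290.

[5] S. Blomeyer, C. Christof, *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979.

[6] J. F. Bonnans, E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim. 33 (1995).

[7] L. A. Caffarelli, *The regularity of free boundaries in higher dimensions*, Acta Math. 139 (1977).

[8] L. A. Caffarelli, A. Petrosyan, H. Shahgholian, *Regularity of a free boundary in parabolic potential theory*, J. Amer. Math. Soc. 17 (2004).

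[9] C. Christof, *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim. 57 (2019).

[10] A. Figalli, X. Ros-Oton, J. Serra, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. IHÉS 132 (2020).

[11] A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, 1982.

[12] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, preprint, 2021.

[13] M. Hinze, S. Ziegenbalg, *Optimal control of the free boundary in a two-phase Stefan problem*, J. Comput. Phys. 223 (2007).

[14] X. Li, J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, 1995.

[15] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[16] F. Mignot, J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim. 22 (1984).

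[17] I. Neitzel, G. Wachsmuth, *First-order conditions for the optimal control of the obstacle problem with state constraints*, arXiv:2012.15324.

[18] J.-P. Raymond, H. Zidani, *Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls*, SIAM J. Control Optim. 36 (1998).

[19] C. Saguez, *Contrôle optimal de systèmes à frontière libre*, thèse, Université de Technologie de Compiègne, 1980.

[20] M. Sakai, *Quadrature Domains*, Lecture Notes in Math. 934, Springer, 1982.

[21] J.-C. Saut, B. Scheurer, *Unique continuation for some evolution equations*, J. Differential Equations 66 (1987).

[22] J. Simon, *Compact sets in the space $L^p(0,T;B)$*, Ann. Mat. Pura Appl. 146 (1987).

[23] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. 5 (1971).

[24] J. Yong, *Pontryagin maximum principle for semilinear second order elliptic partial differential equations and variational inequalities with state constraints*, Differential Integral Equations 5 (1992), 1307–1334.
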